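# Gaussian fluctuations of small ball probabilities and the reach of uniform convergence in robust functional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform rates for robust kernel regression with functional covariates are known on sets where all balls of a given small radius have comparable probability. We prove a Berry–Esseen bound for the log-probability of a randomly centred ball, valid for every infinite-dimensional Gaussian covariate in a separable Banach space, and deduce that all such sets are null. For Gaussian covariates of exponential type we also prove a law of the iterated logarithm. With Lipschitz regression and scale functions, continuous symmetric errors, a smooth monotone score and a kernel bounded below on its support, this law gives the sharp bandwidth threshold for uniform convergence of the robust equivariant estimator on sets of positive probability.

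*MSC:* 62G35, 62G20, 60G15

*Keywords:* Functional data; Gaussian measures; Random small balls; Robust estimation

## 1. Introduction

When a scalar response is predicted from a curve $X$, kernel methods estimate the regression function at $x$ from the observations whose covariates fall in a small ball $B(x,h)$. Ferraty and Vieu (2006) give an account of these methods, and Azzedine et al. (2008) studied robust versions with known scale. Rates that are uniform over a compact set $S$ were given by Ferraty et al. (2010) for linear smoothers and by Boente and Vahnovan (2015) for scale equivariant M-smoothers. Both papers assume that, for a single function $\phi$,

$$C\phi(h)\le \mathbb P(X\in B(x,h))\le C'\phi(h)\qquad\text{for all }x\in S\text{ and all small }h. \tag{1}$$

This is assumption A1 of Boente and Vahnovan (2015). In their infinite-dimensional examples, $X$ is Gaussian and $S$ is the unit ball of the Cameron–Martin space. That ball has probability zero, so a new curve almost surely falls outside it. One may then ask how much larger $S$ can be, and what must change if the results are to reach a set of positive probability.

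Azaïs and Fort (2013) observed that assumptions like (1) can force the space to be finite dimensional. Delaigle and Hall (2010) showed, in Hilbert spaces, that small ball probabilities generally do not define a density. The closest work concerns $\ell_h(X)$, where $\ell_h(x)=-\log\mathbb P(X\in B(x,h))$. Dereich (2003) found its order of magnitude. Dereich and Lifshits (2005) used Gaussian concentration to show that, under regularity conditions, it is almost surely equivalent to a deterministic function. Our questions depend on the next term, which is the fluctuation of $\ell_h(X)$. Dembo and Kontoyiannis (1999) obtained limit laws for the analogous quantity for long blocks of a stationary sequence with an additive distortion. A general norm has no such additive structure, and we know of no limit law in that case.

In this paper, we answer both questions for Gaussian covariates. First, for every infinite-dimensional Gaussian law and every radius, $\ell_h(X)$ is within Wasserstein distance $1$ of a normal variable, while its variance diverges as $h\to0$. A Berry–Esseen bound follows, and every set satisfying (1) is null. Second, for covariates of exponential type, a law of the iterated logarithm determines how much (1) must be relaxed. Third, for these covariates and under the regression assumptions of Section 4, we locate the bandwidth threshold for the estimator of Boente and Vahnovan (2015). Above it, the estimator converges uniformly on compact sets of probability close to one. Below it, the estimator is undefined infinitely often at almost every curve.

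Section 2 fixes the notation and Section 3 recalls the estimator. The results are stated and discussed in Section 4, and all proofs are given in Appendix A.

## 2. Definitions and notation

Let $(\mathcal H,\|\cdot\|)$ be a separable Banach space with closed balls $B(x,h)$, and let $\mu$ be the law of $X$. We write

$$\ell_h(x)=-\log\mu(B(x,h)),\qquad D(h)=\ell_h(0),$$
$$M(h)=\mathbb E\,\ell_h(X),\qquad \tau^2(h)=\operatorname{Var}\ell_h(X).$$

Thus $e^{-M(h)}$ is the geometric mean of the probability of a ball centred at a random curve. We also set

$$Z_h=\frac{\ell_h(X)-M(h)}{\tau(h)},\qquad b(h)=\tau(h)\sqrt{2\log\log(1/h)}\quad(h\le e^{-2}).$$

The standard normal distribution function is $\Phi$. The distance $W_2$ between two laws on $\mathbb R$ is the least $L^2$ distance over their couplings. The letters $c,C$ denote positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. We write $T_n=O_{a.co.}(r_n)$ when $\sum_n\mathbb P(|T_n|>Cr_n)<\infty$ for some $C$.

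## 3. The robust equivariant estimator

The observations $(Y_i,X_i)$, $1\le i\le n$, are independent copies of $(Y,X)$, where

$$Y=g(X)+\sigma(X)u$$

and $u$ is independent of $X$ with distribution function $F_0$. For a kernel $K$ and a bandwidth $h=h_n$, put $K_i(x)=K(\|X_i-x\|/h)$ and $w_i(x)=K_i(x)/\sum_jK_j(x)$.

Let $\widehat s(x)$ be a fixed multiple of the median absolute deviation of the distribution $\sum_iw_i(x)\delta_{Y_i}$. The estimator $\widehat g(x)$ of Boente and Vahnovan (2015) is the solution in $t$ of

$$\sum_{i=1}^n w_i(x)\,\psi\Big(\frac{Y_i-t}{\widehat s(x)}\Big)=0. \tag{2}$$

It is undefined when $B(x,h)$ contains no $X_i$ or when $\widehat s(x)=0$. We then count its error as infinite.

## 4. Main results

The following assumptions will be used.

**B1.** $\mathcal H$ is infinite dimensional and $\mu$ is a centred Gaussian measure with support $\mathcal H$.

**B2.** There are $0<a\le a'$ and $C_0$ such that, for $0<r\le h\le1$,
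$$C_0^{-1}(h/r)^{a}\le D(r)/D(h)\le C_0(h/r)^{a'}.$$

**B3.** The functions $g$ and $\sigma$ are Lipschitz of order $\eta\in(0,1]$, and $\inf\sigma>0$. The distribution $F_0$ is continuous and symmetric about $0$.

**B4.** The kernel $K$ vanishes outside $[0,1]$ and is Lipschitz and strictly positive on $[0,1]$. The score $\psi$ is odd, bounded and continuously differentiable, with $\psi'>0$ and $(1+|t|)\psi'(t)$ bounded.

Full support is no restriction, since $\mathcal H$ may be replaced by the support of $\mu$. We say that $X$ is *of exponential type* when B2 holds. No moments of the errors are required.

### 4.1. Sets with comparable small ball probabilities

The first result needs no assumption on the norm or on the covariance beyond B1.

**Theorem 4.1.** *Under* B1, *$\tau(h)$ is finite and $\tau(h)\to\infty$ as $h\to0$. Moreover, for every $h>0$,*

$$W_2\big(\ell_h(X),\,N(M(h),\tau^2(h))\big)\le1,\qquad \sup_y|\mathbb P(Z_h\le y)-\Phi(y)|\le\frac{C}{\tau(h)},$$

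*where $C$ is an absolute constant.*

For $\kappa\ge2$, let $\Pi(h,\kappa)$ be the supremum of $\mu(S)$ over the Borel sets $S$ on which $\mu(B(x,h))$ varies by a factor of at most $\kappa$.

**Corollary 4.2.** *Assume* B1.

(a) *With absolute constants, $\Pi(h,\kappa)\asymp\min\{1,\log\kappa/\tau(h)\}$.*

(b) *Every set $S$ satisfying (1) has $\mu(S)=0$. This remains true if $C$, $C'$ and the range of $h$ may depend on $x$.*

So (1) has to be relaxed, and the next theorem says by how much.

**Theorem 4.3.** *Under* B1 *and* B2, *$\tau^2(h)\asymp M(h)\asymp D(h)$ as $h\to0$. For $\mu$-almost every $x$,*

$$\limsup_{h\to0}\frac{\ell_h(x)-M(h)}{b(h)}=1,\qquad \liminf_{h\to0}\frac{\ell_h(x)-M(h)}{b(h)}=-1 .$$

*Furthermore, for any positive function $\phi$, we have $\limsup_{h\to0}|\ell_h(x)+\log\phi(h)|/b(h)\ge1$ for $\mu$-almost every $x$.*

**Remark 4.1.** Under B1 and B2, replace (1) by

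$$e^{-\theta b(h)}\phi(h)\le\mu(B(x,h))\le e^{\theta b(h)}\phi(h)\qquad\text{for all }x\in S\text{ and all small }h.$$

If $\theta<1$, then $S$ is null whatever $\phi$ is. If $\theta>1$ and $\phi=e^{-M}$, then $\mu(S)$ can be arbitrarily close to one.

### 4.2. Sharp conditions on the bandwidth

We begin with prediction at a new curve $X_0\sim\mu$, independent of the sample.

**Theorem 4.4.** *Assume* B1 *and let $z_n=(\log n-M(h_n))/\tau(h_n)$. The probability that $B(X_0,h_n)$ contains some $X_i$, $1\le i\le n$, differs from $\Phi(z_n)$ by at most $C/\tau(h_n)$, with $C$ absolute. If also* B3 *and* B4 *hold and $h_n\to0$, then $\widehat g(X_0)-g(X_0)\to0$ in probability if and only if $z_n\to+\infty$.*

For uniform convergence, define for $\theta>0$ and large $n$

$$h_n(\theta)=\inf\{h\in(0,e^{-2}]:\ M(h)+\theta b(h)\le\log n\}.$$

**Theorem 4.5.** *Assume* B1 *to* B4.

(a) *Let $\theta>1$ and $\delta>0$. There is a compact set $S$ with $\mu(S)\ge1-\delta$ such that, whenever $h_n\to0$ and $h_n\ge h_n(\theta)$ for large $n$,*
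$$\sup_{x\in S}|\widehat g(x)-g(x)|=O_{a.co.}(h_n^\eta).$$

(b) *Let $0<\theta<1$ and $h_n\le h_n(\theta)$ for large $n$. For $\mu$-almost every $x$, with probability one, $B(x,h_n)$ contains none of $X_1,\dots,X_n$ for infinitely many $n$. In particular, $\widehat g$ is not uniformly consistent on any set of positive probability.*

**Remark 4.2.** (i) Assumption A5 of Boente and Vahnovan (2015) asks that the expected number of observations in a ball be much larger than $\log n$. At $h=h_n(\theta)$, the corresponding number for a typical ball is
$$ne^{-M(h)}=e^{\theta b(h)},\qquad\text{where}\quad b(h)\asymp\sqrt{\log n\,\log\log\log n}.$$
On sets of positive probability, therefore, no power of $\log n$ is enough.

(ii) No estimator improves on the order $h_n(\theta)^\eta$ uniformly over Lipschitz regression functions. Indeed, let $D(r_n)=2\log n$, so that $r_n\asymp h_n(\theta)$. For any $x$, the ball $B(x,r_n)$ is empty with probability at least $1-1/n$. On that event, $g=0$ and $g=(r_n^\eta-\|\cdot-x\|^\eta)_+$ produce the same data. This argument is standard; see Mas (2012) for related lower bounds.

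### 4.3. Comments on the assumptions

(i) Assumption B2 holds when $D(h)\asymp h^{-2/\alpha_1}|\log h|^{\alpha_2}$ near $0$, for any $\alpha_1>0$ and $\alpha_2\in\mathbb R$. These are the processes in Section 4.3(ii) of Boente and Vahnovan (2015), where $\alpha_1>1$ is required.

For fractional Brownian motion of order $\alpha\in(0,2)$ in the supremum norm, $D(h)\asymp h^{-2/\alpha}$ (Li and Shao, 2001). Hence $\Pi(h,2)\asymp h^{1/\alpha}$, and Theorem 4.5 gives the rate $(\log n)^{-\alpha\eta/2}$. This is the order they state on the Cameron–Martin ball for $\alpha>1$. It now holds on sets of probability close to one, and it includes Brownian motion.

(ii) If the semi-metric comes from a continuous seminorm, Corollary 4.2 applies to the image of $\mu$ in the completed quotient space. For Gaussian covariates, (1) can then hold on a set of positive probability only if this image is finite dimensional, as it is for projection semi-metrics.

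(iii) Theorems 4.3 and 4.5 do not cover the case where $D$ grows like a power of $\log(1/h)$. The convergence statements do not cover kernels with $K(1)=0$. We leave open the boundary case $\theta=1$ of Theorem 4.5.

## Appendix A

Assumption B1 is in force throughout. Let $H_\mu$ be the Cameron–Martin space, with inner product $\langle\cdot,\cdot\rangle$, norm $|\cdot|$ and unit ball $\mathcal B$. For $v\in H_\mu$, let $\hat v$ be the associated measurable linear functional. We use the following facts from Bogachev (1998, Chapters 2 and 4).

- The measure $\mu$ is log-concave.
- The Cameron–Martin formula: $\mu(A+v)=\int_A e^{-\hat v-|v|^2/2}\,d\mu$.
- Borell's inequality: $\mu(A+t\mathcal B)\ge\Phi(\Phi^{-1}(\mu(A))+t)$ for closed $A$ and $t\ge0$.
- Ehrhard's inequality: $\Phi^{-1}\circ\mu$ is concave under Minkowski combinations of nonempty closed convex sets.

Choose $f_i\in\mathcal H^*$ such that the $\xi_i=f_i(X)$ are independent standard normal variables and the $e_i=\mathbb E(\xi_iX)$ form an orthonormal basis of $H_\mu$. Then $\hat e_i=f_i$. Put $V_k=\sum_{i\le k}\xi_ie_i$ and $V_k^\perp=X-V_k$. These two vectors are independent, and $f_i(V_k^\perp)=0$ for $i\le k$.

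**Lemma A.1.**

(a) *The map $(x,h)\mapsto\ell_h(x)$ is finite, convex and continuous. It is even in $x$ and nonincreasing in $h$. Moreover $\ell_h\ge D(h)$, and $\ell_h(x')\le\ell_{h/2}(x)$ whenever $\|x-x'\|\le h/2$.*

(b) *The map $v\mapsto\ell_h(x+v)$ is $C^2$ on $H_\mu$, with Hessian between $0$ and $I$. Its gradient $\beta_h(x)$ at $v=0$ lies in $B(x,h)$. Also $|\beta_h|^2\le2\ell_h$, and $\ell_h(v)\le D(h)+|v|^2/2$ for $v\in H_\mu$.*

(c) *For $h<h'$, we have $|\beta_h-\beta_{h'}|^2\le4(\ell_h-\ell_{h'})\le8\,\dfrac{h'-h}{h}\,\ell_{h/2}$.*

(d) *For $p\ge1$, we have $\|\ell_h(X)\|_p\le\|\ell_h(2X)\|_p\le C_p(1+D(h/4))$.*

**Proof.** (a) Finiteness follows from full support, convexity from log-concavity, and the last inequality from an inclusion of balls. That inequality shows that the map is locally bounded, hence continuous. An even convex function is smallest at $0$.

(b) By the Cameron–Martin formula,

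$$\ell_h(x+v)=\ell_h(x)+\tfrac12|v|^2-\log\mathbb E\big(e^{-\hat v(X)}\mid X\in B(x,h)\big). \tag{A.1}$$

The conditional law has a bounded density with respect to $\mu$, so the right side is smooth in $v$. Its Hessian is $I$ minus a covariance operator, and it is nonnegative by (a).

The gradient satisfies $\langle\beta_h(x),v\rangle=\mathbb E(\hat v(X)\mid X\in B(x,h))$. Taking $\hat v\in\mathcal H^*$ shows that $\beta_h(x)=\mathbb E(X\mid X\in B(x,h))$, which belongs to the closed convex set $B(x,h)$. The Hessian bound gives

$$\ell_h(x+v)\le\ell_h(x)+\langle\beta_h(x),v\rangle+\tfrac12|v|^2. \tag{A.2}$$

The two remaining claims follow by taking first $v=-\beta_h(x)$, and then $x=0$, where $\beta_h(0)=0$.

(c) By monotonicity, joint convexity and (A.2),

$$2\ell_{h'}(x)\le\ell_h(x+v)+\ell_{h'}(x-v)\le\ell_h(x)+\ell_{h'}(x)+\langle\beta_h(x)-\beta_{h'}(x),v\rangle+|v|^2 .$$

Minimizing over $v$ gives the first inequality. The second follows by comparing the slopes of the convex function $r\mapsto\ell_r(x)$ on $[h/2,h]$ and $[h,h']$.

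(d) The first inequality holds because $\ell_h$ is even and convex. Let $J(x)=\inf\{|v|:\|v-x\|\le h/4\}$. By (a) and (b), $\ell_h(2x)\le D(h/2)+2J(x)^2$. Since $\Phi^{-1}(e^{-D})\ge-\sqrt{2D}$, Borell's inequality gives $\mathbb P(J(X)>\sqrt{2D(h/4)}+t)\le1-\Phi(t)$. □

We pass to finite dimensions by conditioning. Let $G$ be $\ell_h$, a difference of two such functions, or a $C^1$ function of $\ell_h$ with bounded derivative. Put $G_k(y)=\mathbb E\,G(\sum_{i\le k}y_ie_i+V_k^\perp)$ for $y\in\mathbb R^k$, and $\xi=(\xi_1,\dots,\xi_k)$. By Lemma A.1 we may differentiate under the expectation. Thus $G_k(\xi)$ and $\nabla G_k(\xi)$ are the conditional expectations, given $\xi$, of $G(X)$ and of the first $k$ coordinates of $\nabla G(X)$. They converge in every $L^p$ to $G(X)$ and $\nabla G(X)$.

Two classical finite-dimensional facts therefore carry over to these functions. The first is the $L^p$ Poincaré inequality (Pisier, 1986), in which $C_2=1$:

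$$\|G(X)-\mathbb EG(X)\|_p\le C_p\big\||\nabla G(X)|\big\|_p. \tag{A.3}$$

The second is the covariance identity (see Houdré and Pérez-Abreu, 1995):

$$\operatorname{Cov}(G(X),\widetilde G(X))=\int_0^1\mathbb E\langle\nabla G(X),\nabla\widetilde G(X^t)\rangle\,dt, \tag{A.4}$$

where $X^t=tX+\sqrt{1-t^2}\,X'$ and $X'$ is an independent copy of $X$.

The next lemma uses the martingale coupling technique of Eldan et al. (2020). In contrast to the second order Poincaré inequality of Chatterjee (2009), it needs no comparison between the gradient and the variance.

**Lemma A.2.** *If $G:\mathbb R^k\to\mathbb R$ has a $1$-Lipschitz gradient and $\xi$ is standard normal, then $G(\xi)$ is within $W_2$ distance $1$ of the normal law with the same mean and variance.*

**Proof.** Let $(B_t)$ be a Brownian motion in $\mathbb R^k$ and $U_t=\mathbb E(\nabla G(B_1)\mid B_t)$. By the Clark–Ocone formula,

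$$G(B_1)-\mathbb EG(B_1)=\int_0^1\langle U_t,dB_t\rangle=\int_0^1|U_t|\,dW_t .$$

Here $dW_t=\langle U_t/|U_t|,dB_t\rangle$, with a fixed unit vector in place of $U_t/|U_t|$ when $U_t=0$. By Lévy's theorem, $W$ is a real Brownian motion.

Put $v_t=\mathbb E|U_t|^2$. The variable $\int_0^1\sqrt{v_t}\,dW_t$ is centred normal with variance $\operatorname{Var}G(B_1)$. Since $|U_t|$ is a $1$-Lipschitz function of $B_t$, we have $\operatorname{Var}|U_t|\le t$. The squared $L^2$ distance between the two integrals is therefore

$$\int_0^1\mathbb E(|U_t|-\sqrt{v_t})^2dt=\int_0^1 2\big(v_t-\sqrt{v_t}\,\mathbb E|U_t|\big)dt\le\int_0^12\operatorname{Var}|U_t|\,dt\le1. \qquad\square$$

**Proof of Theorem 4.1.** The variance is finite by Lemma A.1(d). Apply (A.1) with $x=V_k^\perp$ and $v=V_k$. Since $|f_i|\le h\|f_i\|$ on $B(V_k^\perp,h)$ for $i\le k$,

$$\Big|\ell_h(X)-\ell_h(V_k^\perp)-\tfrac12\sum_{i\le k}\xi_i^2\Big|\le h\sum_{i\le k}|\xi_i|\,\|f_i\| .$$

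The right side tends to $0$ in $L^2$ as $h\to0$, and the two subtracted terms are independent. Hence $\liminf_{h\to0}\tau^2(h)\ge k/2$ for every $k$.

For $G=\ell_h$, each $G_k$ has Hessian between $0$ and $I$. Applying Lemma A.2 and letting $k\to\infty$ gives the bound on $W_2$.

For the last bound, write $M=M(h)$ and $\tau=\tau(h)$, and let $T(z)=\inf\{t:\mathbb P(\ell_h(X)\le t)\ge\Phi(z)\}$. Ehrhard's inequality, applied to the sublevel sets of the convex function $\ell_h$, shows that $T$ is convex. Paouris and Valettas (2018) use the inequality in the same way. The monotone coupling is optimal for $W_2$, so the convex function $R(z)=T(z)-M-\tau z$ satisfies $\int R^2d\Phi\le1$.

Convexity gives $R(z)\le\frac12\int_{z-1}^{z+1}R$ and $R(z)\ge\int_0^1[2R(z+y/2)-R(z+y)]\,dy$. By the Cauchy–Schwarz inequality, there is an absolute constant $C_1$ with

$$|R(z)|\le5\int_{z-1}^{z+1}|R|<C_1e^{(|z|+1)^2/4}.$$

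Put $\delta(y)=C_1e^{(|y|+2)^2/4}/\tau$. We may assume $\delta(0)\le1$, since otherwise the claim is trivial. Let $y_0\ge0$ solve $\delta(y_0)=1$.

The variable $Z_h$ has the law of $\xi_1+R(\xi_1)/\tau$, which is a nondecreasing function of $\xi_1$. For $|y|\le y_0$ it follows that

$$\Phi(y-\delta(y))\le\mathbb P(Z_h\le y)\le\Phi(y+\delta(y)).$$

The error at such $y$ is at most $\delta(y)\sup_{|z-y|\le1}\Phi'(z)\le C/\tau$. For $|y|>y_0$, monotonicity bounds the error by $C/\tau+1-\Phi(y_0)$. Finally, $1-\Phi(y_0)\le Ce^{-(y_0+2)^2/4}\le C/\tau$. □

**Proof of Corollary 4.2.** (a) The quantity $\Pi(h,\kappa)$ is the supremum of the probabilities that $\ell_h(X)$ falls in an interval of length $\log\kappa$. The upper bound follows from Theorem 4.1. For the lower bound, the interval $[M-2\tau,M+2\tau]$ has probability at least $3/4$, and it is covered by $\lceil4\tau/\log\kappa\rceil$ intervals of length $\log\kappa$.

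(b) The set $S$ is contained in the union over $j\ge1$ of the closed sets $\{x:|\ell_h(x)+\log\phi(h)|\le j\text{ for all }h\le1/j\}$. The $j$th set has probability at most $\inf_{h\le 1/j}\Pi(h,e^{2j})=0$. □

Write $\widetilde\ell_h=\ell_h(X)-M(h)$. The packing argument in the next proof is that of Kuelbs and Li (1993).

**Lemma A.3.** *Assume* B2. *For all small $h$:*

(a) *$\tau^2(h)\asymp M(h)\asymp D(h)$.*

(b) *If $h/2\le r<r'\le h$ and $p\ge2$, then $\|\widetilde\ell_r-\widetilde\ell_{r'}\|_p\le C_p\,\tau(h)\sqrt{(r'-r)/h}$.*

(c) *If $r\le h/2$ and $\chi_1,\chi_2$ are $C^1$ with derivatives bounded by $2$, then $|\operatorname{Cov}(\chi_1(Z_h),\chi_2(Z_r))|\le C(r/h)^{a/2}$.*

**Proof.** (a) By Lemma A.1, B2 and (A.3), we have $D\le M\le CD$ and $\tau^2\le\mathbb E|\beta_h(X)|^2\le2M$. It remains to bound $\tau$ from below.

We first show that the gradient is large. Let $v_1,\dots,v_N$ be a maximal subset of $t\mathcal B$ with $\|v_i-v_j\|>h$ for $i\ne j$. For $\Lambda>0$, the balls $B(\Lambda v_i,\Lambda h/2)$ are disjoint. Lemma A.1(b) then gives $\log N\le\Lambda^2t^2/2+D(\Lambda h/2)$.

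If $|\beta_h(x)|\le t$, then $x$ lies in some $B(v_i,2h)$, because $\beta_h(x)\in B(x,h)$. Therefore

$$\mathbb P(|\beta_h(X)|\le t)\le\exp\{\Lambda^2t^2/2+D(\Lambda h/2)-D(2h)\}.$$

By B2, we can fix $\Lambda$ so that $D(\Lambda h/2)\le D(2h)/4$ for all small $h$. With $t^2=D(2h)/(2\Lambda^2)$, the probability is at most $e^{-D(2h)/2}$. Hence $\mathbb E|\beta_h(X)|^2\ge cD(h)$.

Next take $G=\ell_h$, and let $\alpha_j$ be the $L^2$ norm of the Hermite component of $G_k$ of degree $j$. Then

$$\operatorname{Var}G_k=\sum_{j\ge1}\alpha_j^2,\qquad\mathbb E|\nabla G_k|^2=\sum_j j\alpha_j^2,\qquad\mathbb E\|\nabla^2G_k\|_{HS}^2=\sum_j j(j-1)\alpha_j^2 .$$

The eigenvalues of $\nabla^2G_k$ lie in $[0,1]$. Gaussian integration by parts and convexity give

$$\mathbb E\|\nabla^2G_k\|_{HS}^2\le\mathbb E\operatorname{tr}\nabla^2G_k=\mathbb E\langle\xi,\nabla G_k(\xi)\rangle\le\mathbb EG_k(2\xi)\le\mathbb E\ell_h(2X)\le CD(h).$$

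The second to last inequality holds because $t\mapsto\mathbb E\ell_h(2V_k+tV_k^\perp)$ is even and convex. By the Cauchy–Schwarz inequality,

$$(\mathbb E|\nabla G_k|^2)^2\le\operatorname{Var}G_k\,\big(\mathbb E|\nabla G_k|^2+CD(h)\big).$$

Letting $k\to\infty$ yields $\tau^2(h)\ge cD(h)$.

(b) Combine (A.3), parts (c) and (d) of Lemma A.1, B2 and part (a).

(c) Let $v=\beta_r(y)$, so that $v\in H_\mu$ and $\|v-y\|\le h/2$. By convexity and Lemma A.1(a),

$$\pm\langle\beta_h(x),v\rangle\le\ell_h(x\pm v)\le\ell_{h/2}(x\pm y).$$

The vector $X\pm X^t$ has the law of $\sqrt{2\pm2t}\,X$. Hence

$$\mathbb E|\langle\beta_h(X),\beta_r(X^t)\rangle|\le2\,\mathbb E\ell_{h/2}(2X)\le CD(h).$$

By (A.4), the covariance is at most $CD(h)/(\tau(h)\tau(r))$ in absolute value. By (a) and B2, this is at most $C(r/h)^{a/2}$. □

**Proof of Theorem 4.3.** The first assertion is Lemma A.3(a). It implies $\tau(h)\ge ch^{-a/2}$ for small $h$. Fix $\epsilon\in(0,1)$. All indices $j$ below are large.

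*Upper bound.* Let $r_j=\exp(-j^{1-\epsilon})$ and $t_j=\sqrt{2(1+\epsilon)\log j}$. By Theorem 4.1,

$$\mathbb P(|Z_{r_j}|>t_j)\le j^{-1-\epsilon}+Cr_j^{a/2},$$

which is summable.

The interval $I_j=[r_{j+1},r_j]$ has length at most $Cj^{-\epsilon}r_j$, and $h\mapsto\widetilde\ell_h$ is continuous. For $p>2$, Lemma A.3(b) and dyadic chaining give

$$\Big\|\sup_{h\in I_j}|\widetilde\ell_h-\widetilde\ell_{r_j}|\Big\|_p\le C_p\,\tau(r_j)\,j^{-\epsilon/2}.$$

Take $p>2/\epsilon$. By Markov's inequality and the Borel–Cantelli lemma, this supremum is almost surely at most $\tau(r_j)$ for large $j$.

Lemma A.3(b) with $p=2$ also shows that $\tau(h)/\tau(r_j)\to1$ uniformly on $I_j$. On $I_j$ we have $\log\log(1/h)\ge(1-\epsilon)\log j$. Therefore, almost surely,

$$\limsup_{h\to0}|\widetilde\ell_h|/b(h)\le\sqrt{(1+\epsilon)/(1-\epsilon)}.$$

*Lower bound.* Now let $r_j=\exp(-j^{1+\epsilon})$ and $t_j=\sqrt{2(1-\epsilon)\log j}$, and fix any deterministic signs $\varsigma_j$. Choose $C^1$ functions $\chi_j$ with values in $[0,1]$ and $|\chi_j'|\le2$, equal to $0$ on $(-\infty,t_j]$ and to $1$ on $[t_j+1,\infty)$. Put $Q_j=\chi_j(\varsigma_jZ_{r_j})$. By Theorem 4.1,

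$$\mathbb EQ_j\ge1-\Phi(t_j+1)-Cr_j^{a/2}=j^{-1+\epsilon+o(1)},$$

so $\sum_j\mathbb EQ_j=\infty$.

For $i<j$, Lemma A.3(c) gives $|\operatorname{Cov}(Q_i,Q_j)|\le C\exp\{-a(j-i)j^\epsilon/2\}$, which is summable over all such pairs. Thus

$$\operatorname{Var}\sum_{j\le J}Q_j\le\sum_{j\le J}\mathbb EQ_j+C,$$

and Chebyshev's inequality shows that $\sum_jQ_j=\infty$ almost surely. Consequently, almost surely,

$$\varsigma_j\widetilde\ell_{r_j}>\sqrt{(1-\epsilon)/(1+\epsilon)}\;b(r_j)\qquad\text{infinitely often.}$$

Taking constant signs and letting $\epsilon\to0$ proves the two limits. Given $\phi$, take $\varsigma_j=1$ when $-\log\phi(r_j)\le M(r_j)$ and $\varsigma_j=-1$ otherwise. Then $|\ell_{r_j}(X)+\log\phi(r_j)|\ge\varsigma_j\widetilde\ell_{r_j}$, which proves the last assertion. □

For the regression results, let $u_i$ be the error of the $i$th observation. When the weights are defined, set

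$$\Delta(x)=\sup_y\Big|\sum_iw_i(x)\mathbb I\{u_i\le y\}-F_0(y)\Big|.$$

**Lemma A.4.** *Assume* B3 *and* B4, *and let $S$ be bounded. There are $c,C>0$ such that, if $x\in S$ and $h+\Delta(x)\le c$, then $\widehat g(x)$ is defined and $|\widehat g(x)-g(x)|\le C(h^\eta+\Delta(x))$.*

**Proof.** Within distance $1$ of $S$, the functions $g$, $\sigma$ and $1/\sigma$ are bounded. For $X_i\in B(x,h)$, the indicator $\mathbb I\{Y_i\le y\}$ lies between the indicators that $u_i$ is at most the infimum, or the supremum, of $(y-g(x'))/\sigma(x')$ over $x'\in B(x,h)$.

Since $F_0$ is continuous, the weighted distribution function of the responses is within $\Delta(x)+o(1)$ of $F_0((\cdot-g(x))/\sigma(x))$, uniformly as $h\to0$. The latter distribution functions are tight and equicontinuous for $x\in S$. So, when $h+\Delta(x)$ is small, $\widehat s(x)$ lies in a fixed compact subset of $(0,\infty)$.

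By B4, the function $\psi((p+qy)/\widehat s(x))$ is Lipschitz in $(p,q)$ on compact subsets of $\mathbb R\times(0,\infty)$, uniformly in $y$. It is also bounded and monotone in $y$. Hence, for $|v|\le1$, the left side of (2) at $t=g(x)+v$ equals $L(v)+O(h^\eta+\Delta(x))$, where

$$L(v)=\int\psi\Big(\frac{\sigma(x)y-v}{\widehat s(x)}\Big)\,dF_0(y).$$

Symmetry gives $L(0)=0$. Since $\psi'>0$, compactness gives $L'\le-c$ on $[-1,1]$. The left side of (2) is continuous and strictly decreasing in $t$, and it changes sign between the two points $g(x)\pm C(h^\eta+\Delta(x))$. □

**Proof of Theorem 4.4.** Write $h=h_n$. Let $E_n$ be the maximum of $n$ independent standard exponential variables, independent of $X_0$. The probability that the ball is not empty is

$$\mathbb E\big[1-(1-e^{-\ell_h(X_0)})^n\big]=\mathbb P(\ell_h(X_0)\le E_n).$$

Since $\mathbb E|E_n-\log n|\le C$, the first claim follows from Theorem 4.1. As $\tau(h_n)\to\infty$ when $h_n\to0$, the condition $z_n\to\infty$ is necessary for consistency.

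Conversely, let $z_n\to\infty$. Then $n\mu(B(X_0,h))\to\infty$ in probability, and so does the number $N$ of observations in this ball. By B4, $\sum_iw_i(X_0)^2\le C/N$. Chebyshev's inequality at finitely many quantiles of $F_0$ gives $\Delta(X_0)\to0$ in probability. Lemma A.4 and the tightness of $X_0$ complete the proof. □

**Proof of Theorem 4.5.** The function $M+\theta b$ is continuous and of order $D$ near $0$. For large $n$, it therefore equals $\log n$ at $h_n(\theta)$. It follows that $D(h_n(\theta))\asymp\log n$. By B2, $1/h_n(\theta)$ lies between two positive powers of $\log n$. This gives the order of $b(h_n(\theta))$ stated in Remark 4.2.

(a) Fix $\theta'\in(1,\theta)$ and let

$$S=\{x:\ \ell_r(x)\le M(r)+\theta'b(r)\text{ for all }r\le h_0\}.$$

By Theorem 4.3, $\mu(S)\ge1-\delta$ when $h_0$ is small. On $S$ we have $\ell_r\le CD(r)$ for $r\le h_0$. A packing argument then covers $S$ by at most $e^{CD(r)}$ balls of radius $2r$ centred in $S$. Being closed, $S$ is compact.

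Write $h=h_n$. For large $n$ we have $D(h)\le\log n$ and $h\ge(\log n)^{-C}$. Moreover, for $x\in S$,

$$n\mu(B(x,h))\ge\exp\{(\theta-\theta')\,b(h_n(\theta))\}\ge e^{\sqrt{\log n}}. \tag{A.5}$$

Put $\epsilon=h^\eta/\log n$. Cover $S$ by balls of radius $\epsilon h$ centred at $x_1,\dots,x_J\in S$, with $\log J\le(\log n)^C$. Define

$$\nu_j=n\mu(B(x_j,h)),\qquad A_j=B(x_j,(1+\epsilon)h)\setminus B(x_j,(1-\epsilon)h).$$

By Lemma A.1(c),

$$\ell_{(1-\epsilon)h}(x_j)-\ell_{(1+\epsilon)h}(x_j)\le C\epsilon D(h)\le Ch^\eta,$$

so $n\mu(A_j)\le Ch^\eta\nu_j$. By Chernoff's bound and (A.5), outside an event of probability at most $CJ\exp(-ch^\eta e^{\sqrt{\log n}})$, the following holds for all $j$. The ball $B(x_j,h)$ contains between $\nu_j/2$ and $2\nu_j$ observations, and $A_j$ contains at most $Ch^\eta\nu_j$.

Suppose that these counts hold and that $\|x-x_j\|\le\epsilon h$. The difference $|K_i(x)-K_i(x_j)|$ is at most $C\epsilon$ when $X_i\in B(x_j,(1-\epsilon)h)$, at most $C$ when $X_i\in A_j$, and zero otherwise. Also $\sum_iK_i(x_j)\ge c\nu_j$. Thus the weights at $x$ are defined for large $n$, and

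$$\sum_i|w_i(x)-w_i(x_j)|\le Ch^\eta,\qquad\sum_iw_i(x_j)^2\le C/\nu_j .$$

Condition on the covariates and apply Hoeffding's inequality at $\lceil h^{-\eta}\rceil$ equally spaced quantiles of $F_0$. This gives $\max_j\Delta(x_j)\le2h^\eta$, except with probability at most $CJh^{-\eta}\exp(-ch^{2\eta}e^{\sqrt{\log n}})$.

Both exceptional probabilities are summable in $n$, because $e^{\sqrt{\log n}}$ exceeds every power of $\log n$. Outside the two events, $\sup_{x\in S}\Delta(x)\le Ch^\eta$. The claim follows from Lemma A.4.

(b) Fix $\theta'\in(\theta,1)$. By Theorem 4.3, for almost every $x$ there are radii $r_j\to0$ with $\ell_{r_j}(x)\ge M(r_j)+\theta'b(r_j)$. Let $n_j=\lceil\exp\{M(r_j)+\theta b(r_j)\}\rceil$. By the definition of $h_n(\theta)$, we have $h_{n_j}\le h_{n_j}(\theta)\le r_j$ for large $j$.

The probability that $B(x,h_{n_j})$ contains one of $X_1,\dots,X_{n_j}$ is therefore at most

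$$n_je^{-\ell_{r_j}(x)}\le2e^{-(\theta'-\theta)b(r_j)},$$

which tends to $0$. By Fatou's lemma, the ball is almost surely empty for infinitely many $j$. □
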